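\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The Fano Factor of Strongly Coupled Balanced Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the stationary mean-field theory of Lerchner et al.\ for balanced networks of leaky integrate-and-fire neurons, in which the autocorrelation of the Gaussian input is determined by that of the output spikes. The neurons have equal thresholds, no refractory period and Poisson external drive, and the limit of high connectivity is taken first. We prove that solutions exist for every synaptic strength $J$. As $J\to\infty$ at fixed rates, a typical neuron in any solution fires short bursts with asymptotically exponential sizes, and its correlations decay exponentially at a rate that does not vanish. Its Fano factor is asymptotic to $\xi J^2/(2\log J)$ for all counting windows bounded away from zero, including infinitely long ones. The constant $\xi$ solves an explicit algebraic equation and is proportional to the input rate. In this limit the spike count variance is therefore a power of the mean count, with exponent 2.
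\end{abstract}

\section{Introduction}

Spike counts in visual cortex often vary more from trial to trial than those of a Poisson process, and their variance grows roughly as a power of their mean \cite{TMT,Gershon}. Lerchner, Ursta, Hertz, Ahmadi and Ruffiot \cite{L} asked how much of this variability a balanced network \cite{AB,vVS} generates by itself. Using the formalism of Fulvi Mari \cite{FM}, they wrote down a mean-field theory in which both rates and autocorrelations are self-consistent, and solved it numerically. They found that the Fano factor, the ratio of count variance to mean, increases with the synaptic strength, and that the increase comes with bursting. They also found an approximate power law between variance and mean, and noted that they had no argument for an exact one.

Theories of this kind have since been studied by iterative simulation \cite{Dummer,Pena}, by Markovian embedding \cite{VL}, and by approximations to the single-neuron problem \cite{vM}. Strong coupling has been the difficult case. Ostojic \cite{Ostojic} proposed that it gives a second asynchronous state with slowly fluctuating rates, and Engelken et al.\ \cite{Engelken} disputed this. Wieland et al.\ \cite{Wieland} found that the Fano factor of perfect integrators becomes infinite at a critical coupling, and that leak and refractoriness smooth this transition. Ullner, Politi and Torcini \cite{UPT} studied strong bursting in large simulations and in self-consistent numerical schemes. We know of no earlier proof that the equations of \cite{L} have a solution, and of no derivation of their Fano factor at strong coupling.

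In this paper we prove existence at every synaptic strength $J$, and determine the leading behavior of all stationary solutions as $J\to\infty$. We take the mean-field equations as given, with equal thresholds and no refractory period. We assume nothing about the shape of the autocorrelation, and make no renewal or white-noise approximation.

The answer can be guessed as follows. Measure time in membrane time constants and voltage in units of the distance from reset to threshold. Suppose that the free membrane potential has standard deviation $\sigma$ and that threshold lies $h\gg1$ standard deviations above its mean. A brief excursion overshoots threshold by an exponential amount with mean $m=\sigma/h$, and produces about that many spikes. So the Fano factor is $2m$. Feeding such bursts back at mean firing rate $r$ gives $\sigma^2\propto J^2rm$, and holding $r$ fixed requires $h^2\sim4\log J$. Hence $m\propto rJ^2/\log J$.

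The difficulty is that the time scale of the input is itself unknown. The equations might have nearly frozen, nearly periodic or long-range correlated solutions, for which this argument fails. Most of the work lies in excluding them.

\section{Model and Methods}

There are two populations, $a=1,2$, of current-based leaky integrate-and-fire neurons, and an external population $0$ of Poisson neurons with rate $r_0>0$. A neuron receives on average $K_b$ synapses from population $b$, with connection probability $f_b<1$. A synapse from $b$ to $a$ has strength $J_sJ_{ab}/\sqrt{K_b}$, with all $J_{ab}\neq0$. We use the membrane time constant as the unit of time and the distance $\theta-u_r$ from reset to threshold as the unit of voltage. The coupling is then $J=J_s/(\theta-u_r)$.

\subsection*{Mean Field Theory: Stationary States}

\subsubsection*{The balance condition}

When the $K_b$ tend to infinity in fixed ratios, the mean rates satisfy $\sum_{b=0}^2J_{ab}\sqrt{K_b/K_0}\,r_b=0$. We assume that this has a unique solution and that $r_1,r_2>0$. These rates are proportional to $r_0$ and independent of $J$. The residual mean input $\mu_a$ is an unknown, which must take a value that produces the rate $r_a$. We put $d_a=\theta-\mu_a$.

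\subsubsection*{The self-consistency equations}

Let $N_a$ be the spike train of a neuron, $N_a(T)$ its count in $(0,T]$, and
\[
Y_a(t)=\int_{(-\infty,t]}\e^{-(t-s)}\,\d N_a(s),\qquad Q_a(t)=\E\,Y_a(0)Y_a(t).
\]
Let $V_a$ be the fluctuating input current passed through the same filter. The membrane potential is $\mu_a+V_a-Y_a$, so the firing rule is
\begin{equation}\label{rule}
Y_a>V_a-d_a,\qquad\text{with a spike exactly when }Y_a(t-)=V_a(t)-d_a .
\end{equation}
Put $A_{ab}=J_{ab}^2(1-f_b)$, $\alpha_a=J_{a0}^2r_0$ and $\beta_a=J_{a0}^2r_0^2$. We use the form of the theory in \cite{L} that is written with unsubtracted correlation functions. It states that $V_a$ is a centered Gaussian process with covariance $R_a$, and that
\begin{equation}\label{sc}
R_a(t)=J^2\Big[\sum_{b=1}^2A_{ab}Q_b(t)+\tfrac12\alpha_a\e^{-|t|}+\beta_a\Big],\qquad \E\,Y_a=r_a .
\end{equation}
The middle term is the external Poisson noise. Thus $V_a=V_a'+J\sqrt{\alpha_a}\,U$, where $U(t)=\int_{-\infty}^t\e^{-(t-s)}\d W(s)$, $W$ is a Brownian motion, and $V'_a$ is a continuous Gaussian process independent of $W$.

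A \emph{stationary solution} consists of numbers $d_a$ and jointly stationary processes $(V_a',U,N_a)$ satisfying (\ref{rule}) and (\ref{sc}). We also require that the neuron does not anticipate the external noise: for each $t$, the increments of $W$ after $t$ are independent of $V_a'$ and the past of $(U,N_a)$ taken together.

The static part of the input labels the neuron. Write $V_a=s_ax+\tilde V_a$, where $s_a^2$ is the time average of $R_a$ and $x$ is a standard normal variable independent of $\tilde V_a$. The ``average neuron'' of \cite{L} has $x=0$. A subscript $x$ denotes statistics over trials at fixed $x$; Lemma~\ref{forget} shows that these are defined for every $x$. The Fano factor is
\[
F_a(T,x)=\frac{\Var_xN_a(T)}{\E_xN_a(T)},\qquad F_a(\infty,x)=\lim_{T\to\infty}F_a(T,x).
\]

We write $\sigma_a^2=R_a(0)$, $\rho_a=R_a/\sigma_a^2$, $h_a=d_a/\sigma_a$ and $m_a=\sigma_a/h_a$, and omit the index $a$ when possible. Since $Y(t)\ge\e^{-t}Y(0)\ge0$ for $t\ge0$,
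\begin{equation}\label{lower}
Q(t)\ge\e^{-|t|}Q(0),\qquad\rho(t)\ge\e^{-|t|}.
\end{equation}
Integrating $\d Y=-Y\d t+\d N$ gives $N(T)=Y(T)-Y(0)+\int_0^TY\,\d t$, and so
\begin{equation}\label{count}
\E N(T)^2=2\big(Q(0)-Q(T)\big)+\int_{-T}^T(T-|t|)\,Q(t)\,\d t .
\end{equation}
The same identity relates $\Var_xN(T)$ to $\Cov_x(Y(0),Y(t))$. The letters $c,C,\gamma$ denote positive constants that may change from line to line.

\subsection*{The Single Neuron}

The first lemma uses the familiar monotonicity of integrate-and-fire spike times (see, e.g., \cite{Brette}).

\begin{lemma}\label{path}
Let $v$ be continuous on $[0,\infty)$ and $Y(0)>v(0)$. Let $Y$ decay at unit rate and jump by $1$ whenever it meets $v$.

(a) $Y(t)$ exceeds $\max\{\e^{-t}Y(0),\max_{s\le t}\e^{-(t-s)}v(s)\}$ by an amount in $[0,1]$.

(b) The count $N(t)$ is nondecreasing in $v$ and nonincreasing in $Y(0)$. Raising $Y(0)$ by $1$ lowers it by at most $1$.
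\end{lemma}

\begin{proof}
The function $\e^tY(t)$ is nondecreasing and exceeds $\e^tv(t)$, and $Y=v+1$ just after a spike. This gives (a). The spike time $t_{n+1}$ is the first time that $\e^tv(t)$ reaches $Y(0)+\sum_{i\le n}\e^{t_i}$. Induction on $n$ gives (b), if we regard an increase of $Y(0)$ by $1$ as an extra spike at time $0$.
\end{proof}

For a stationary neuron define
\[
Z(t)=\sup_{s\le t}\e^{-(t-s)}(V(s)-d)_+,\qquad B(I)=\big(\max_IV-d\big)_+ .
\]
Call $s$ a \emph{crossing time} if $V(s)\ge d$. Spikes occur only at crossing times. The proof of (a) gives
\begin{equation}\label{sand}
0\le Y(t)-Z(t)\le\sup\{\e^{-(t-s)}:s\le t\text{ a crossing time}\}.
\end{equation}
The spikes in an interval $I$ contribute at most $B(I)+1$ to $Y$ at any time. Hence
\begin{equation}\label{NB}
N(I)\le(1+|I|)(B(I)+1)\,\one\{I\text{ contains a crossing time}\}.
\end{equation}

Next write $V-d=w+\varsigma U$, with $\varsigma>0$ and $w$ independent of $W$. Given $w$, the process $y=Y-\varsigma U$ is Markov. It obeys
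\begin{equation}\label{y}
\d y=-y\,\d t-\varsigma\,\d W+\d N,
\end{equation}
and jumps by $1$ whenever it hits $w$ from above. It forgets its initial state at a rate that does not depend on $w$.

\begin{lemma}\label{forget}
Let $w$ be any continuous function. Two solutions of (\ref{y}) started at time $s$ can be coupled so that, for a given $t\ge s$,
\[
\E\big[\one\{y_t\ne y_t'\}+|y_t-y_t'|\big]\le C\e^{-\gamma(t-s)}(1+|y_s-y_s'|).
\]
Moreover, $y_t-\max\{\e^{-(t-s)}y_s,\max_{s\le u\le t}\e^{-(t-u)}w(u)\}$ has bounded moments of every order. All constants depend only on $\varsigma$ and the order.
\end{lemma}

\begin{proof}
The second claim follows from Lemma~\ref{path}(a), with $U$ restarted from $0$ at time $s$. It implies that, under every coupling,
\begin{equation}\label{lyap}
\E|y_t-y_t'|\le\e^{-(t-s)}|y_s-y_s'|+C_0 .
\end{equation}

Let $k=\lceil10C_0\rceil$ and suppose that $D=y_0'-y_0\in(0,k]$. We show that the laws of $y_1$ and $y_1'$ overlap. Write $y'=X+N'$ with $X$ continuous. Then $N'(t)=\iota(\max_{[0,t]}(w-X))$, where $\iota(z)$ is the number of integers in $[0,z]$. For $j\in\{0,\dots,k\}$ put
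\[
\varphi_j(t)=(1-t)D+tj,\qquad N^j(t)=\iota\big(\max_{[0,t]}(w-X+\varphi_j)\big),\qquad y^j=X-\varphi_j+N^j .
\]
The process $y^j$ starts from $y_0$ and solves (\ref{y}) with an additional adapted drift of size at most $2k$. The map $j\mapsto N^j(1)-N'(1)$ is nondecreasing from $\{0,\dots,k\}$ to itself, so it has a fixed point. At a fixed point $y^j_1=y_1'$. Hence some deterministic $j$ has $\P(y_1^j=y_1')\ge1/(k+1)$. Girsanov's theorem and Cauchy--Schwarz now give, for every Borel set $S$,
\[
\frac1{k+1}\le\P(y^j_1\in S)+\P(y_1'\notin S)\le C\,\P(y_1\in S)^{1/2}+\P(y_1'\notin S).
\]
So there is a coupling with $\P(y_1=y_1')\ge c_0>0$.

We finish as in the proof of Harris' theorem in \cite{HM}. Use the distance $\one\{y\ne y'\}+\lambda|y-y'|$ with $\lambda=c_0/(2C_0)$. By (\ref{lyap}), its expectation after unit time is at most $1-c_0/2+\lambda D/\e$ if $D\le k$, and at most $1+\lambda D/2$ if $D>k$. Both are smaller than $1+\lambda D$ by a fixed factor. Iterate, and use (\ref{lyap}) for the last fraction of a time unit.
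\end{proof}

If $w$ grows at most polynomially, processes started at time $-n$ from $w(-n)+1$ therefore converge in law as $n\to\infty$. We call the limit the \emph{response} to $w$. For stationary Gaussian $w$ it gives a stationary, non-anticipating neuron, and every such neuron has this conditional law given $w$.

We also need to know how the response depends on $w$. Take $\varsigma=1$ and put
\[
n(t)=Y(t)-\e^{-1}Y(t-1),\qquad G(w)=\E[n(0)\mid w].
\]
Thus $n(t)$ is a weighted count of the spikes in $(t-1,t]$. Let $H_j(w)$ be $1$ plus the H\"older-$\frac13$ norm of $w$ (supremum plus seminorm) on $[-j-2,-j+2]$. Let $D(w)=(-\max_{[-1,0]}w)_+$.

\begin{lemma}\label{sens}
Let $k\ge0$ be an integer, and let $g$ be continuous, supported in $[-k-1,-k+1]$, with $0\le g\le\epsilon\le1$. Then $|G(w+g)-G(w)|\le\epsilon\,\ell_k(w)$, where
\[
\ell_k(w)=C\min\Big\{\e^{-cD(w)^2},\ \e^{-\gamma k}\sum_{j=0}^kH_j(w)^5\Big\}
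\]
and the constants are absolute.
\end{lemma}

\begin{proof}
Let the two responses agree up to $t_0=-k-2$ and share the same noise afterwards. Let $\chi$ be the piecewise linear function that equals $1$ on $[-k-1,-k+1]$ and vanishes outside $[t_0,t_1]$, where $t_1=-k+2$. Write $U=U^\circ+\zeta\chi$, where $\zeta$ is a centered Gaussian variable of fixed variance. It is independent of the $\sigma$-field $\mathcal F^\circ$ generated by $U^\circ$ and the past before $t_0$.

Let $N(t;z)$ be the count in $(t_0,t]$ for the input $v=w+U^\circ+z\chi$. Let $\Delta(t)$ be the perturbed count minus the unperturbed one. By Lemma~\ref{path}(b),
\[
0\le\Delta(t)\le N(t;\zeta+\epsilon)-N(t;\zeta).
\]
Also $N(t;z+1)-N(t;z)\le12$. Indeed, the corresponding $Y$'s differ by at most $2$ by Lemma~\ref{path}(a). So the counts differ by at most $10$ up to $t_1$, and by at most $2$ more afterwards by (b). Integrating the monotone function $N(t;\cdot)$ against the density of $\zeta$ gives, for any $\mathcal F^\circ$-measurable $z\ge0$,
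\begin{equation}\label{Delta}
\E\big[\Delta(t)\one\{|\zeta|\ge z\}\mid\mathcal F^\circ\big]\le C\epsilon\,\e^{-cz^2}.
\end{equation}
The two values of $n(0)$ differ by at most $\Delta(0)+\Delta(-1)+\int_{-1}^0\Delta$. Since $Y\ge0$, both vanish unless $|\zeta|\ge D(w)-1-\max_{[-1,0]}|U^\circ|$. So (\ref{Delta}) proves the first bound, and also the second when $k<5$.

Let $k\ge5$, and let $S$ be the first time $t\ge t_1$ at which the unperturbed process has $y\ge w+1$. Between $t_1$ and $S$ it stays in a strip of width $1$ without firing. This confines each of the independent variables $U(i+1)-\e^{-1}U(i)$, for $t_1\le i<S-1$, to a given interval of length $2$. Hence $\{S\ge-j-1\}$ is contained in an event $E_j\in\mathcal F^\circ$ with $\P(E_j)\le Cq^{k-j}$, where $q<1$. By (\ref{Delta}), the event $\{S\ge-2\}$ contributes at most $C\epsilon q^k$ to $|G(w+g)-G(w)|$.

Now fix $2\le j\le k-3$ and $s\in[-j-1,-j)$, and put $\phi_s(y)=\E[n(0)\mid y_s=y]$. We claim that
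\begin{equation}\label{interior}
|\phi_s(y)-\phi_s(y')|\le C\e^{-\gamma j}H_j(w)^{3/2}|y-y'|\qquad\text{if }y\ge w(s)+1,\ y'>w(s).
\end{equation}
For $|y-y'|\ge\frac14$ this follows from Lemma~\ref{forget}. Otherwise drive the two processes with opposite noises. Stop when they meet, when their difference times $\e^{t-s}$ has moved by $\frac14$, or after time $cH_j(w)^{-3}$. Neither fires before this time. The rescaled difference is a time-changed Brownian motion, so they fail to meet with probability at most $CH_j(w)^{3/2}|y-y'|$. On failure they are within distance $1$, and Lemma~\ref{forget} gives (\ref{interior}).

Suppose that $S\in[-j-1,-j)$. The unperturbed neuron cannot fire during $(S,S+\delta]$, where $\delta=c(H_j(w)+H_j(U^\circ))^{-3}$. So $\Delta$ is nondecreasing there. The two states at time $S$ therefore differ by at most
\[
\Delta(S)+\int_{t_0}^S\e^{u-S}\Delta(u)\,\d u\le\frac C\delta\int_{t_0}^{-j+1}\e^{u+j}\Delta(u)\,\d u .
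\]
By the strong Markov property, (\ref{interior}) and (\ref{Delta}), this event contributes at most
\[
C\epsilon\,\e^{-\gamma j}H_j(w)^{3/2}\,\E[\one_{E_j}/\delta]\le C\epsilon\,\e^{-\gamma j}q^{(k-j)/2}H_j(w)^5 .
\]
Summing over $j$ and decreasing $\gamma$ proves the second bound.
\end{proof}

\subsection*{Gaussian Excursions}

Call a continuous, centered, stationary Gaussian process \emph{regular} if it has unit variance and its correlation at lag $t$ is at least $1-2|t|$. By (\ref{lower}), $V/\sigma$ is regular. The next estimates are of a standard kind \cite{Piterbarg}. We need them uniformly over all regular processes.

\begin{lemma}\label{gauss}
Let $X,X'$ be regular and jointly Gaussian, and let $I,I'$ be intervals of bounded length. Put $p(z)=\P(\max_IX\ge z)$, $z\ge2$. Uniformly in these data:

(a) $p(z)\le Cz^C\e^{-z^2/2}$.

(b) Suppose that $\E X(s)X'(s')\le\varrho$ on a set $\mathcal D\subset I\times I'$, where $0\le\varrho<1$. The probability that $X(s)\ge z$ and $X'(s')\ge z$ for some $(s,s')\in\mathcal D$ is at most $Cz^C\e^{-z^2/(1+\varrho)}$.

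(c) As $z\to\infty$, $p(z+u/z)/p(z)\to\e^{-u}$ locally uniformly in $u$. For large $z$ the ratio is at most $\e^{-u/2}$ for all $u\ge0$.
\end{lemma}

\begin{proof}
Cut the intervals into cells of length $z^{-6}$. By Dudley's bound and Gaussian concentration, the oscillation in a cell exceeds $1/z$ with probability at most $C\e^{-cz^4}$. A union bound over one point per cell gives (a). For (b), choose one point of $\mathcal D$ in each product cell that meets $\mathcal D$, and bound the tail of $X(s)+X'(s')$ there.

For (c), let $\Psi$ be the standard normal tail and write $p(z)=\Psi(\psi(z))$. Ehrhard's theorem \cite{Ehrhard} states that the normal quantile of the distribution function of a Gaussian maximum is concave, so $\psi$ is concave. By (a) and $p\ge\Psi$, we have $\psi(z)-z\to0$ uniformly. Concavity then gives $\psi'\to1$ uniformly. Hence $-p'(z)/p(z)\sim z$, and (c) follows by integration.
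\end{proof}

\section{Results}

\begin{theorem}\label{exist}
A stationary solution exists for every $J>0$.
\end{theorem}

Let $(\xi_1,\xi_2)$ be the positive solution of
\begin{equation}\label{xi}
\xi_a^2=\sum_{b=1}^2A_{ab}\,r_b\,\xi_b .
\end{equation}
One exists because the square root of the right side maps a box $[c,C]^2$ to itself. It is unique because, for two solutions, $k=\max_a\xi_a'/\xi_a$ satisfies $k^2\le k$.

\begin{theorem}\label{main}
Fix all parameters except $J$, and fix $T_0>0$. The following hold as $J\to\infty$, uniformly over all stationary solutions and all neurons with $|x|\le\log J$.

(a) The rate of the neuron tends to $r_a$. The limit $F_a(\infty,x)$ exists for large $J$, and
\[
F_a(T,x)=(1+o(1))\,\frac{\xi_aJ^2}{2\log J}\qquad\text{uniformly for }T_0\le T\le\infty .
\]

(b) $Q_a(t)/Q_a(0)\to\e^{-|t|}$ uniformly in $t$. There are $C,\gamma>0$, independent of $J$, such that for large $J$ and all $t$,
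\[
|\Cov_x(Y_a(0),Y_a(t))|\le C\,\frac{J^2}{\log J}\,\e^{-\gamma|t|}.
\]

(c) We have $m_a\sim\xi_aJ^2/(4\log J)$. For fixed $T$, $\P_x(N_a(T)>0)\sim r_aT/m_a$. Given $N_a(T)>0$, the law of $N_a(T)/m_a$ tends to the exponential law with mean $1$. Under the same condition, with probability tending to $1$, all spikes in the window lie in an interval of length $5(\log\log J)^2/\log J$.
\end{theorem}

The neurons with $|x|>\log J$ form a fraction of the population that is smaller than any power of $J$. Since the $r_b$ are proportional to $r_0$, so are the $\xi_a$. Part (a) therefore gives the relation between variance and mean.

\begin{corollary}
For fixed $r_0$ and $T$, and the neurons of Theorem~\ref{main},
\[
\Var_xN_a(T)\sim\frac{\xi_a}{r_a}\,\frac{J^2}{2T\log J}\,\big(\E_xN_a(T)\big)^2\qquad(J\to\infty),
\]
where $\xi_a/r_a$ does not depend on $r_0$. The slope of log variance against log mean, between any two fixed input rates, tends to $2$.
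\end{corollary}

\subsection*{Existence of Solutions}

Here constants may depend on $J$. Let $\mathcal K$ be the set of real positive definite functions with $Q(0)\le M$ and $Q(t)\ge\e^{-|t|}Q(0)$. It is convex, and it is compact for locally uniform convergence. Given $(Q_a,d_a)\in\mathcal K\times[-d_*,d_*]$ for $a=1,2$, define $R_a$ by (\ref{sc}). Let $r_a'$ and $Q_a'$ be the mean and second moment function of $Y_a$ in the response, with $\varsigma=J\sqrt{\alpha_a}$.

These depend continuously on the data. To see this, start the neuron at time $-n$. By Lemma~\ref{forget} and (\ref{NB}), the moments at fixed times converge as $n\to\infty$, uniformly in the data. So it suffices to fix $n$. The law of $w$ is weakly continuous in the data, by Kolmogorov's tightness criterion. Each spike time is a first passage time of $\e^tv(t)$ to a level, so it is continuous in $w$ unless that level is touched without being exceeded.

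Such a touch has probability zero. Given the past at the previous spike, write the noise in $\e^tv(t)$ up to a rational time as a bridge plus an independent Gaussian multiple of an increasing function. At most one value of that multiple makes the maximum equal to the level. Spikes at a fixed time also have probability zero, and Lemma~\ref{path} gives uniform integrability. This proves continuity.

Now consider the map
\[
Q_a\mapsto\frac{M\,Q_a'}{\max\{M,Q_a'(0)\}},\qquad d_a\mapsto\text{the point of }[-d_*,d_*]\text{ nearest to }d_a+r_a'-r_a .
\]
It has a fixed point by the Schauder--Tychonoff theorem. We have $r_a'\ge-d_a$ by (\ref{rule}), and $r_a'\to0$ as $d_a\to\infty$, uniformly over the $Q_b\in\mathcal K$, by (\ref{sand}) and Lemma~\ref{gauss}(a). So if $d_*$ is large, given $M$, the fixed point has $|d_a|<d_*$ and $r_a'=r_a$. Then $d_a\ge-r_a$, and (\ref{sand}) gives $\|Y_a\|_3\le C(1+\sigma_a)$. Therefore
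\[
Q_a'(0)\le(\E Y_a)^{1/2}(\E Y_a^3)^{1/2}\le C(1+M)^{3/4},
\]
with $C$ independent of $M$. For large $M$ this is less than $M$, so $Q_a'=Q_a$. This proves Theorem~\ref{exist}. \qed

\subsection*{The Size of the Fluctuations}

The rest of this section proves Theorem~\ref{main}. We work along an arbitrary sequence of solutions with $J\to\infty$, and constants no longer depend on $J$. Put $\Lambda=\log J$ and $L=\lceil3\Lambda\rceil$. We write $f\asymp g$ if $c\le f/g\le C$, and $f\approx g$ if $\Lambda^{-C}\le f/g\le\Lambda^C$. The symbol $\varepsilon_J$ denotes any quantity that tends to zero faster than every power of $1/\Lambda$.

By (\ref{sc}), $\sigma\ge cJ$. Since $r\ge\E(V(0)-d)_+$, it follows that $h\to\infty$. Use $Y\ge(V-d)_+$ for a lower bound, and (\ref{sand}) with Lemma~\ref{gauss} on unit intervals for an upper bound. This gives
\[
\E Y^j=\sigma^jh^{O(1)}\e^{-h^2/2},\qquad j=1,2 .
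\]
Since $\E Y=r$, we get $\e^{-h^2/2}=\sigma^{-1}h^{O(1)}$ and $Q(0)=\sigma h^{O(1)}$. All $A_{ab}$ and $\alpha_a$ are positive, so (\ref{sc}) gives
\begin{equation}\label{comp}
\sigma_1\asymp\sigma_2,\qquad1-\rho_1(t)\asymp1-\rho_2(t).
\end{equation}
It also gives $\sigma^2=J^2\sigma h^{O(1)}$. Consequently
\begin{equation}\label{scales}
\sigma\approx J^2,\qquad Q(0)\approx J^2,\qquad\e^{-h^2/2}\approx J^{-2},\qquad h^2\sim4\Lambda .
\end{equation}

\subsection*{Exclusion of Frozen and Recurrent Activity}

We show next that
\begin{equation}\label{thaw}
\limsup_{t\to\infty}\rho_a(t)=o(1).
\end{equation}
The idea is related to the instability of fixed points in random rate networks \cite{SCS,KS}. If much of the activity were frozen, the network would amplify the external noise without bound.

Split $V=V^{\rm ac}+V^{\rm s}$ into independent Gaussian processes with absolutely continuous and singular spectral measures. Let $\mathcal G$ be generated by $V^{\rm s}$. In the $L^2$ space of the neuron, let $\Pi$ be the projection onto the vectors whose spectral measure under time shifts is absolutely continuous.

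A $\mathcal G$-measurable variable times a Wick product of values of $V^{\rm ac}$, of order at least one, lies in the range of $\Pi$. Indeed, its spectral measure is dominated by a convolution with an absolutely continuous factor. Hence every square integrable function $f$ of $V$ satisfies
\begin{equation}\label{proj}
\|\Pi f\|_2^2\ge\E\Var(f\mid\mathcal G),\qquad\|(1-\Pi)f\|_2\le\|\E[f\mid\mathcal G]\|_2 .
\end{equation}

For a finite positive measure $\nu$ with compact support, write $V(\nu)=\int V\d\nu$, and similarly for other processes. Put $\nu_k=\nu([k,k+1))$ and
\[
|\nu|^2=\E\,U(\nu)^2=\int\Big(\int_{[s,\infty)}\e^{-(t-s)}\nu(\d t)\Big)^2\d s\asymp\sum_k\nu_k^2 .
\]
Let $\kappa(l)$ be the infimum of $\|V_a^{\rm ac}(\nu)\|_2/|\nu|$ over $a$ and over all nonzero $\nu\ge0$ supported in an interval of length $l$. The external noise gives $\kappa(l)\ge cJ$, and a point mass gives $\kappa(l)\le C\sigma$. Taking absolutely continuous parts in (\ref{sc}) gives
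\begin{equation}\label{acpart}
\|V_a^{\rm ac}(\nu)\|_2\ge cJ\,\|\Pi Y_b(\nu)\|_2\qquad\text{for all }a,b .
\end{equation}

Fix $b$ and work in that population. Define $Z_L(t)$ like $Z(t)$, with the supremum restricted to $[t-L,t]$. Then $0\le Z(t)-Z_L(t)\le\e^{-L}Z(t-L)$. By (\ref{sand}), (\ref{scales}) and Lemma~\ref{gauss}(a),
\begin{equation}\label{err}
\|Y(t)-Z(t)\|_2\le\|Y(t)-Z_L(t)\|_2\le\Lambda^C/J .
\end{equation}
The functional $Z_L(\nu)$ is convex and Lipschitz in the path $V$. If $s_t$ is the last maximizer in the definition of $Z_L(t)$, it has the subgradient
\[
\nu^V=\int\one\{Z_L(t)>0\}\,\e^{-(t-s_t)}\,\delta_{s_t}\,\nu(\d t).
\]
Let $\bar\nu=\E[\nu^V\mid\mathcal G]$. This is a positive measure supported in an interval of length $l+L$. Conditionally on $\mathcal G$, Gaussian integration by parts shows that the covariance of $Z_L(\nu)$ and $V^{\rm ac}(\bar\nu)$ equals the variance of $V^{\rm ac}(\bar\nu)$. Cauchy--Schwarz, used as in \cite{Cacoullos}, gives
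\begin{equation}\label{cac}
\Var(Z_L(\nu)\mid\mathcal G)\ge\kappa(l+L)^2\,|\bar\nu|^2 .
\end{equation}

Let $\mathcal A_k=\{Z(k)>\e^{-1}Z(k-1)\}$ and $\pi_b=\|\P(\mathcal A_0\mid\mathcal G)\|_2$. On $\mathcal A_k$ we have $Z_L(t)>0$ and $s_t>k-1$ for all $t\in[k,k+1)$. So for $s\in[k-2,k-1]$,
\[
\int_{[s,\infty)}\e^{-(u-s)}\bar\nu(\d u)\ge\e^{-3}\nu_k\,\P(\mathcal A_k\mid\mathcal G).
\]
Hence $\E|\bar\nu|^2\ge c\pi_b^2|\nu|^2$. Combine this with (\ref{proj})--(\ref{cac}) and $\nu(\mathbb R)\le C\sqrt l\,|\nu|$ for $l\ge1$. We obtain
\[
\kappa(l)\ge c_1J\pi_b\,\kappa(l+L)-\Lambda^C\sqrt l .
\]
For $l\le\Lambda^3$ the last term is smaller than $\kappa(l+L)$. If $c_1J\pi_b\ge4$, then $\lceil2\Lambda\rceil$ iterations give $\kappa(1)\ge3^{2\Lambda}cJ\ge cJ^3$. This contradicts $\kappa(1)\le C\sigma\approx J^2$. Therefore $\pi_b\le C/J$.

Now let $f=Z(0)-\e^{-1}Z(-1)$ and $B=B([-1,0])$. For any fixed $\delta>0$,
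\[
0\le f\le B\,\one_{\mathcal A_0}\le\delta\sigma\,\one_{\mathcal A_0}+B\,\one\{B>\delta\sigma\}.
\]
By Lemma~\ref{gauss}, the last term has second moment at most $\Lambda^C\sigma^2\e^{-h^2/2-\delta h}=\varepsilon_J\sigma^2/J^2$. So $\|\E[f\mid\mathcal G]\|_2\le(C\delta+o(1))\sigma/J$, and $\delta$ is arbitrary. Since $\Pi$ commutes with shifts, (\ref{proj}) gives
\[
(1-\e^{-1})\|(1-\Pi)Z(0)\|_2\le\|(1-\Pi)f\|_2=o(\sigma/J).
\]
By (\ref{err}), also $\|(1-\Pi)Y_b(0)\|_2=o(\sigma/J)$. Taking singular parts in (\ref{sc}) shows that $V_a^{\rm s}$ has variance $o(\sigma^2)$. The Riemann--Lebesgue lemma gives (\ref{thaw}).

\subsection*{The Duration of Bursts}

Put $\eta=(\log\Lambda)^2/\Lambda$. By (\ref{thaw}),
\[
t_*=\max\{t\ge0:\rho_1(t)\ge1-\eta\}
\]
is finite. By (\ref{comp}), $\rho_a(t)\le1-c\eta$ for $|t|>t_*$ in both populations. Lemma~\ref{gauss}(b) then gives, for any intervals $I,I'$ of bounded length,
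\begin{equation}\label{pair}
\P\big(\text{there are crossing times }s\in I,\ s'\in I',\ |s-s'|>t_*\big)\le\Lambda^C\e^{-h^2/2-ch^2\eta}=\varepsilon_JJ^{-2}.
\end{equation}
The expectation of $N(I)N(I')$ on this event is at most $\varepsilon_JJ^2$. To see this, use (\ref{NB}), bound the overshoots by $\sigma$ where possible, and use $\E[B^2;B>\sigma]\le\varepsilon_JJ^2$ for the rest.

For $t\ge t_*$, the variable $Y(t)$ is $\e^{-(t-t_*)}Y(t_*)$ plus a contribution from spikes after $t_*$. These spikes are more than $t_*$ away from all spikes that contribute to $Y(0)$. Summing over pairs of unit intervals with geometric weights gives
\begin{equation}\label{decay}
Q_a(t)\le\e^{-(t-t_*)}Q_a(0)+\varepsilon_JJ^2,\qquad\rho_a(t)\le\e^{-(t-t_*)}+\varepsilon_J .
\end{equation}
The triangle inequality in $L^2$ gives $\rho_1(2t_*)\ge1-4\eta$. Hence $\e^{-t_*}\ge1-4\eta-\varepsilon_J$, and
\[
t_*\le5\eta
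\]
for large $J$. With (\ref{lower}) and (\ref{decay}), this shows that $Q_a(t)/Q_a(0)$ and $\rho_a(t)$ tend uniformly to $\e^{-|t|}$. It also shows that the static variance satisfies $s_a^2\le\varepsilon_J\sigma_a^2$.

\subsection*{Spike Counts in Bounded Windows}

Let $T$ stay in a compact subset of $(0,\infty)$, and let $|x|\le\Lambda$. The normalized process $\tilde V$ is regular, and its correlation function is at most $\rho$. Under $\P_x$ a crossing occurs when it reaches a level $h+o(1/h)$, because $s_a^2\le\varepsilon_J\sigma_a^2$. So (\ref{pair}) also holds under $\P_x$.

Let $p$ be the probability, for the neuron $x=0$, that $[0,T]$ contains a crossing time. Then $p\approx J^{-2}$. By Lemma~\ref{gauss}(c), the corresponding probability under $\P_x$ is $(1+o(1))p$. Given a crossing, $B/m$ converges with all moments to an exponential variable of mean $1$, where $B=B([0,T])$.

The following three events have $\P_x$-probability $o(p)$.
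\begin{enumerate}
\item There are two crossing times in $[-L,T]$ more than $5\eta$ apart. This follows from (\ref{pair}).
\item There is a crossing time in $[0,5\eta]$. For any fixed $k$, place $k$ translates of this interval in $[0,T]$, with gaps longer than $5\eta$. By Bonferroni's inequality and (\ref{pair}), the probability is at most $(1+o(1))p/k$.
\item $Y(-L)>\e^L$. This follows from Markov's inequality, since $\E_xY\le\Lambda^C$ by (\ref{sand}).
\end{enumerate}
Suppose that $[0,T]$ contains a crossing time and none of these events occurs. Then there is no spike in $[-L,0]$, so $Y(0)\le1$. All spikes in the window lie within $5\eta$ of each other. Evaluating $Y$ at the maximum of $V$ and at the last spike gives
\[
B-1\le N(T)\le\e^{5\eta}(B+1).
\]
With (\ref{NB}) to control the exceptional events, we conclude that $\P_x(N(T)>0)\sim p$, that $N(T)/m$ is asymptotically exponential given $N(T)>0$, and that
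\[
\E_xN(T)\sim mp,\qquad\E_xN(T)^2\sim2m^2p .
\]
The same formulas hold after averaging over $x$, since $|x|>\Lambda$ contributes at most $J^C\e^{-\Lambda^2/4}$ by Cauchy--Schwarz. But $\E N(T)=rT$ exactly. Therefore
\begin{equation}\label{fixedT}
p\sim rT/m,\qquad\E_xN(T)\sim rT,\qquad F(T,x)\sim2m .
\end{equation}

It remains to find $m$. Since $Q(t)/Q(0)\to\e^{-|t|}$, (\ref{count}) gives $\E N(T)^2\sim2TQ(0)$. Hence $Q(0)\sim rm$, and (\ref{sc}) becomes
\[
\sigma_a^2\sim J^2\sum_bA_{ab}\,r_b\,\sigma_b/h_b .
\]
By (\ref{scales}), the numbers $\xi_a'=2\sqrt\Lambda\,\sigma_a/J^2$ satisfy (\ref{xi}) up to factors $1+o(1)$. Both $k=\max_a\xi_a'/\xi_a$ and $k=\max_a\xi_a/\xi_a'$ then satisfy $k^2\le(1+o(1))k$. So $\xi_a'\to\xi_a$, and
\[
m_a\sim\frac{\xi_aJ^2}{4\Lambda}.
\]
This proves part (c), and part (a) for bounded $T$.

\subsection*{Long Windows}

The error in (\ref{decay}) is small but need not be integrable in $t$, so long windows require a further argument. By adjoining an independent Brownian motion, split the external noise into a part of unit amplitude and an independent remainder. Include the remainder in $w$, so that $\varsigma=1$ and Lemma~\ref{sens} applies.

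Let $c_a(t)$ be the average over $x$ of $\Cov_x(Y_a(0),Y_a(t))$, and let $\bar c_a$ be its time average. The function $Q_a-c_a$ is constant. So, at fixed $x$, the process $w$ has covariance
\begin{equation}\label{Gamma}
\Gamma_a(t)=J^2\sum_bA_{ab}\big(c_b(t)-\bar c_b\big)+\tfrac12(J^2\alpha_a-1)\e^{-|t|}.
\end{equation}
We claim that, for some absolute constant $\gamma_1\in(0,\frac12)$ and all $t\ge2$,
\begin{equation}\label{key}
|\Cov_x(n(0),n(t))|\le C\e^{-2\gamma_1t}+CJ^{-5/2}\sum_{j,k\ge0}\e^{-2\gamma_1(j+k)}\max_{|u|\le1}|\Gamma(t+j-k+u)| .
\end{equation}
This holds for each $|x|\le\Lambda$, and also with the left side averaged over all $x$.

Given $w$, the variables $n(0)$ and $y_0$ have bounded variance, by the second part of Lemma~\ref{forget}. The first part of that lemma and the Markov property then bound $|\Cov(n(0),n(t)\mid w)|$ by $C\e^{-\gamma t}$. It remains to bound the covariance of $G(w)$ and $G(w(t+\cdot))$.

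For a Gaussian vector $X$ and Lipschitz functions $f,g$, the interpolation formula \cite{HPS} states that
\[
\Cov(f(X),g(X))=\int_0^1\sum_{i,i'}\Cov(X_i,X_{i'})\,\E\big[\partial_if(X)\,\partial_{i'}g(X^\lambda)\big]\,\d\lambda .
\]
Here $X^\lambda$ has the law of $X$, is jointly Gaussian with it, and has cross-covariance $\lambda$ times the covariance of $X$. Apply this to the values of $w$ on a fine grid, after multiplying $w$ by a distant cutoff of slope at most $1$ and interpolating linearly.

The absolute partial derivatives of $G$ at the grid points in $[-k-\frac12,-k+\frac12)$ sum to at most $2\ell_k$. This follows from Lemma~\ref{sens}, applied separately to the points with positive and with negative derivative. Now refine the grid and remove the cutoff. The values of $G$ converge by Lemmas~\ref{forget} and~\ref{sens}, and they are dominated by (\ref{NB}). Interpolation increases local H\"older norms by at most a constant factor on a slightly larger interval. So it suffices to show
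\begin{equation}\label{ll}
\E_x\big[\ell_j(w)\,\ell_k(w^\lambda(t+\cdot))\big]\le CJ^{-5/2}\e^{-2\gamma_1(j+k)},
\end{equation}
using only the first bound in Lemma~\ref{sens} and moments of these norms.

For $|x|\le\Lambda$, the fluctuating part of $w$ is regular after normalization, and $w=-\Lambda$ corresponds to a level $h+o(1/h)$. By (\ref{decay}), the correlation between $w$ on $[-1,0]$ and $w^\lambda$ on $[t-1,t]$ is at most $\frac12$. Lemma~\ref{gauss}(b) shows that both exceed $-\Lambda$ somewhere with probability at most $\Lambda^C\e^{-2h^2/3}\approx J^{-8/3}$. Otherwise one factor in (\ref{ll}) is at most $C\e^{-c\Lambda^2}$. So the left side of (\ref{ll}) is at most $J^{-8/3+o(1)}$. Averaging over all $x$ adds at most $C\e^{-\Lambda^2/2}$.

On the other hand, $\ell_j\le C$, and the H\"older norms have fifth moments at most $J^{10+o(1)}$, with or without the average over $x$. So the left side of (\ref{ll}) is also at most $J^{10+o(1)}\e^{-\gamma(j+k)/4}$. The geometric mean of the two bounds, with weights $0.99$ and $0.01$, gives (\ref{ll}) and hence (\ref{key}).

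We now close the loop. Since $Y(t)=\sum_{i\ge0}\e^{-i}n(t-i)$,
\begin{equation}\label{geom}
\Cov_x(Y(0),Y(t))=\sum_{i,i'\ge0}\e^{-i-i'}\Cov_x(n(0),n(t+i-i')).
\end{equation}
For $|t|<2$, the covariance of $n(0)$ and $n(t)$ is bounded by the second moment of $N(1)$. This is at most $Cm$, both for $|x|\le\Lambda$ and on average.

Let $\Theta=\max_a\limsup_{t\to\infty}|c_a(t)|$. Then $|\bar c_a|\le\Theta$, and (\ref{Gamma}), (\ref{key}) and (\ref{geom}) give $\Theta\le CJ^{-1/2}\Theta$. So $\Theta=0$ and $\bar c_a=0$ for large $J$. Next, for $M\ge1$, put
\[
\Theta_M=\max_a\sup_t|c_a(t)|\min\{\e^{\gamma_1|t|},M\}<\infty .
\]
The same three formulas give $\Theta_M\le Cm+CJ^{-1/2}\Theta_M$, with $C$ independent of $M$. Letting $M\to\infty$ shows that $|\Gamma_a(t)|\le CJ^2m\,\e^{-\gamma_1|t|}$. Inserting this in (\ref{key}) and (\ref{geom}) for an individual neuron gives
\[
|\Cov_x(Y(0),Y(t))|\le Cm\,\e^{-\gamma_1|t|},\qquad|x|\le\Lambda .
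\]
This completes part (b).

By the covariance form of (\ref{count}), $F(\infty,x)$ exists and
\[
|F(T,x)-F(\infty,x)|\le Cm/T .
\]
Applying (\ref{fixedT}) with a large fixed $T$ shows that $F(\infty,x)\sim2m$. The same bound then makes the convergence uniform on $[T_0,\infty]$. This proves Theorem~\ref{main}. \qed

\section{Discussion}

Theorem~\ref{main} gives a quantitative form, at strong coupling, to the numerical findings of \cite{L}. The Fano factor grows with the ratio $J$ of synaptic strength to the distance from reset to threshold. To leading order it is twice the mean burst size. The external noise enters the leading term only through the rates.

Self-consistency matters for the exponent. As a formal comparison, replace the recurrent input by Poisson noise and ignore its static part. Then $\sigma$ is of order $J$, and the burst formula $F=2\sigma/h$ gives a Fano factor of order $J/\sqrt{\log J}$ and a variance--mean exponent of $3/2$. In the complete theory the bursts enlarge the fluctuations that produce them, and the results are $J^2/\log J$ and $2$.

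The large variability is not due to slow fluctuations. Bursts become shorter than any fixed fraction of the membrane time constant, and correlations decay on a time scale bounded independently of $J$. So the strongly coupled regime of this theory has no solution with an infinite Fano factor for typical neurons, in contrast to the perfect integrators of \cite{Wieland}. The mechanism also differs from slow changes of gain, which likewise give a variance quadratic in the mean \cite{Goris}. Gain changes slower than the window make the excess Fano factor proportional to the window length. Here the Fano factor grows with the rate but, to leading order, not with the window length.

The results have definite limits. They concern the mean-field equations, and we have not derived these from a finite network. We have not proved uniqueness or dynamical stability of solutions, although all solutions share the stated asymptotics. The rates are fixed by balance and there is no refractory period, so the theorems do not decide the debate about the finite networks of \cite{Ostojic,Engelken,UPT}. A fixed refractory period would eventually limit the rate within a burst. The exponent $2$ is a limiting value, and does not by itself account for the values $1.2$--$1.4$ of \cite{Gershon}. It remains open whether the long-window Fano factor is finite at every intermediate coupling, and how the results extend to time-dependent stimuli.

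\begin{thebibliography}{99}
\bibitem{L} A. Lerchner, C. Ursta, J. Hertz, M. Ahmadi and P. Ruffiot, Response variability in balanced cortical networks, arXiv:q-bio/0402022 (2004).
\bibitem{TMT} D. J. Tolhurst, J. A. Movshon and I. D. Thompson, Exp. Brain Res. 41, 414 (1981).
\bibitem{Gershon} E. D. Gershon, M. C. Wiener, P. E. Latham and B. J. Richmond, J. Neurophysiol. 79, 1135 (1998).
\bibitem{AB} D. J. Amit and N. Brunel, Cereb. Cortex 7, 237 (1997).
\bibitem{vVS} C. van Vreeswijk and H. Sompolinsky, Neural Comput. 10, 1321 (1998).
\bibitem{FM} C. Fulvi Mari, Phys. Rev. Lett. 85, 210 (2000).
\bibitem{Dummer} B. Dummer, S. Wieland and B. Lindner, Front. Comput. Neurosci. 8, 104 (2014).
\bibitem{Pena} R. F. O. Pena, S. Vellmer, D. Bernardi, A. C. Roque and B. Lindner, Front. Comput. Neurosci. 12, 9 (2018).
\bibitem{VL} S. Vellmer and B. Lindner, Phys. Rev. Research 1, 023024 (2019).
\bibitem{vM} A. van Meegen and S. J. van Albada, A microscopic theory of intrinsic timescales in spiking neural networks, arXiv:1909.01908.
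\bibitem{Ostojic} S. Ostojic, Nat. Neurosci. 17, 594 (2014).
\bibitem{Engelken} R. Engelken, F. Farkhooi, D. Hansel, C. van Vreeswijk and F. Wolf, F1000Research 5, 2043 (2016).
\bibitem{Wieland} S. Wieland, D. Bernardi, T. Schwalger and B. Lindner, Phys. Rev. E 92, 040901 (2015).
\bibitem{UPT} E. Ullner, A. Politi and A. Torcini, Quantitative and qualitative analysis of asynchronous neural activity, arXiv:1912.09207.
\bibitem{Brette} R. Brette, J. Math. Biol. 48, 38 (2004).
\bibitem{HM} M. Hairer and J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, Progr. Probab. 63, 109 (2011).
\bibitem{Piterbarg} V. I. Piterbarg, \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}, AMS (1996).
\bibitem{Ehrhard} A. Ehrhard, Math. Scand. 53, 281 (1983).
\bibitem{SCS} H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. 61, 259 (1988).
\bibitem{KS} J. Kadmon and H. Sompolinsky, Phys. Rev. X 5, 041030 (2015).
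\bibitem{Cacoullos} T. Cacoullos, Ann. Probab. 10, 799 (1982).
\bibitem{HPS} C. Houdr\'e, V. P\'erez-Abreu and D. Surgailis, J. Fourier Anal. Appl. 4, 651 (1998).
\bibitem{Goris} R. L. T. Goris, J. A. Movshon and E. P. Simoncelli, Nat. Neurosci. 17, 858 (2014).
\end{thebibliography}

\end{document}
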